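# Constrained Online Convex Optimization without Oscillation

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard algorithms with $O(\sqrt T)$ regret for online convex optimization, with or without constraints, can be driven back and forth across the decision set $\Omega(\sqrt T)$ times. We show that $O(\log T)$ such moves suffice. We give a deterministic, anytime, first-order algorithm with $O(\sqrt T)$ regret whose decisions move by more than $\varepsilon$ only $O(\varepsilon^{-2}\log(1+\varepsilon^2T))$ times, for all $\varepsilon$ simultaneously and in every dimension. A matching lower bound holds at every sufficiently small scale. Under stochastic or adversarial constraints, and without Slater's condition, the algorithm has $O(\sqrt T)$ regret, $O(\sqrt T\log T)$ violation, and $O(\varepsilon^{-2}\log T)$ moves of size $\varepsilon$. The result extends to every norm and every convex decision set. Up to logarithmic factors and a constant rescaling of $\varepsilon$, the number of $\varepsilon$-moves needed for minimax-optimal regret equals the number of rounds needed to reach average regret $\varepsilon$. The algorithms turn oscillation into negative regret and spend it on stronger regularization.

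## 1 Introduction

In Constrained Online Convex Optimization (COCO), a decision maker repeatedly commits to an action before seeing the convex loss and the convex constraint by which it will be judged. In applications, the action is a portfolio, a power allocation, or a deployed model. Large changes of such an action are disruptive, and oscillation is a familiar weakness of Lagrangian methods (Stooke et al., 2020).

In round $t$, the decision maker plays $x_t\in\mathcal X$ and then observes $f_t$ and $g_t$. The usual criteria, for a feasible comparator $x^\star$, are
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad \mathrm{Violation}(T)=\sum_{t=1}^Tg_t(x_t).$$
We add a third. Let $\mathrm{Jumps}_\varepsilon(T)$ be the largest $n$ for which there are rounds
$$1\le s_1<t_1\le s_2<t_2\le\dots\le s_n<t_n\le T\quad\text{with}\quad\|x_{t_j}-x_{s_j}\|>\varepsilon\ \text{ for all }j.$$
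A jump may be spread over many rounds, so small individual steps do not prevent jumps.

The first two criteria are well understood. For stochastic constraints, Yu, Neely and Wei (2017) bounded both by $O(\sqrt T)$ under Slater's condition. For adversarial constraints, Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation without that condition. Yu, Lee and Lee (2026) then proved the latter bounds in both settings, using a regularizer that stabilizes the dual process.

The primal process, which is what the decision maker deploys, remains unstable. The last two algorithms can cross the entire decision set $\Omega(\sqrt T)$ times, as can gradient descent and follow-the-regularized-leader (Section 4.2). This may look unavoidable. Low regret requires reacting to a new trend within about $\sqrt T$ rounds, and the adversary can reverse the trend $\sqrt T$ times. Moreover, a deterministic learner that changes its action only $K$ times has regret $\Omega(T/\sqrt K)$ (Chen et al., 2020).

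We show that once small adjustments are allowed, the number of large moves can be reduced exponentially with no change in the order of regret or violation.

### 1.1 Our Contributions

- **The optimal number of jumps.** Without functional constraints, Algorithm 1 has regret at most $\frac72\sqrt T$ and $O(\varepsilon^{-2}\log(1+\varepsilon^2T))$ jumps, for all $\varepsilon$ and $T$ (Theorem 1). This is optimal among deterministic algorithms up to a constant factor (Theorem 2). It determines the optimal $p$-variation of a no-regret trajectory for every $p\ne2$ (Corollary 3).

- **Constraints without Slater's condition.** With the dual update of Yu, Lee and Lee, the algorithm retains their expected and adversarial guarantees for convex and strongly convex losses. It makes $O(\varepsilon^{-2}\log T)$ jumps (Theorem 4).

- **Every geometry.** For any norm and decision set, let $N(\varepsilon)$ be the number of rounds needed to guarantee average regret $\varepsilon$. Minimax regret is attainable up to a constant factor with $O(N(\varepsilon/20)\log T)$ jumps, also under constraints (Theorem 5). Theorem 6 gives a nearly matching lower bound.

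- **Consequences.** A single run is nearly optimal for all memory lengths at once (Corollary 7). The expected constraint value of the deployed action can be tracked with polylogarithmic total squared error, independently of the dimension (Corollary 8).

**Table 1.** Worst-case Euclidean bounds. The last column counts jumps of a fixed small size.

| Algorithm | Regret | Violation without Slater | Jumps |
|---|---|---|---|
| Zinkevich (2003) | $O(\sqrt T)$ | not treated | $\Theta(\sqrt T)$ |
| Chen et al. (2020) | $\Theta(T/\sqrt K)$ | not treated | at most $K$ |
| Sinha and Vaze (2024) | $O(\sqrt T)$ | $O(\sqrt T\log T)$, adversarial | $\Omega(\sqrt T)$ |
| Yu, Lee and Lee (2026) | $O(\sqrt T)$ | $O(\sqrt T\log T)$, both settings | $\Omega(\sqrt T)$ |
| **This paper** | $O(\sqrt T)$ | $O(\sqrt T\log T)$, both settings | $\Theta(\log T)$ |

Sections 2–4 give the model, the Euclidean algorithm, and its mechanism. Section 5 states the results, and Sections 6–8 prove the theorems. The appendices contain the remaining proofs.

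### 1.2 Related Work

Long-term constraints in online convex optimization go back to Mahdavi et al. (2012). Our starting point is Yu, Lee and Lee (2026), and Algorithm 1 uses their dual update unchanged. Aggarwal (2026) adapts that update to noisy constraint values. Our contribution concerns the primal update.

Stability in online learning is usually measured by exact switches (Kalai and Vempala, 2005; Chen et al., 2020; Sherman and Koren, 2021) or by distances between consecutive actions (Anava et al., 2015; Mhaisen and Iosifidis, 2026; Qiu et al., 2026). At optimal regret, both the number of switches and the path length are polynomial in $T$ in the worst case. Jacobsen and Orabona (2024) use squared movement at several time scales, but they measure the comparator's movement. We know of no earlier polylogarithmic bound on the large moves of a learner with optimal regret.

Theorem 1 is a pathwise analogue of the variation and jump inequalities for martingales (Lépingle, 1976; Pisier and Xu, 1988; Bourgain, 1989). Vovk (2011) showed that a trader can profit from excessive oscillation of a price path. Here the oscillating path is the learner's own.

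Several tools are borrowed. Averaging toward an earlier iterate is the step of the Lookahead method (Zhang et al., 2019), which Chavdarova et al. (2021) used, also in nested form, to damp cycling in games. We trigger the averaging by distance and increase the weights multiplicatively. Our regularizers for general norms follow Pisier (1975) and Srebro et al. (2011). Our Euclidean lower bound uses the orthogonal losses of Abernethy et al. (2008) and Chen et al. (2020).

## 2 Preliminaries

Logarithms are natural unless a base is shown, $[a]_+=\max\{a,0\}$, and $\nabla$ denotes a subgradient. Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. The norm is Euclidean except in Theorems 5 and 6 and their proofs. We take $\varepsilon\in(0,1]$ and use the following normalization, which can be arranged by rescaling.

**Assumption 1.** The set $\mathcal X$ is compact and convex, with diameter $1$.

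**Assumption 2.** The functions $f_t,g_t$ are convex. On $\mathcal X$, they satisfy $\|\nabla f_t\|_*\le1$, $\|\nabla g_t\|_*\le1$, and $|g_t|\le1$.

The losses may depend on the past. We consider two models for the constraints and assume in each that a comparator exists.

- **Stochastic constraints.** The $g_t$ are i.i.d. with mean $\bar g$, and $g_t$ is independent of the history before round $t$. The comparator is any fixed $x^\star$ with $\bar g(x^\star)\le0$.

- **Adversarial constraints.** The $g_t$ are arbitrary, and the comparator is any $x^\star$ with $g_t(x^\star)\le0$ for all $t$. We bound the hard violation $\mathrm{Violation}_+(T)=\sum_t[g_t(x_t)]_+$. In this model, the algorithms are run on $[g_t]_+$ in place of $g_t$.

Without functional constraints, regret is measured against the best point of $\mathcal X$. For $p\ge1$, define the $p$-variation
$$\mathrm{Var}_p(T)=\max_{1\le t_0<\dots<t_n\le T}\ \sum_{j=1}^n\|x_{t_j}-x_{t_{j-1}}\|^p.$$

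## 3 Anchored Algorithm for COCO

The algorithm keeps an *anchor* $a_k\in\mathcal X$ and a *mass* $m_k>0$ for each *level* $k\ge1$ with $4^k\le t$. Level $k$ responds to moves of size $2^{-k}$.

The multiplier $\lambda_t$ is that of Yu, Lee and Lee (2026). Starting from $Q_1=0$ and $S_0=0$, set
$$\begin{gathered}\gamma_t=\min\Big\{\frac1{12\sqrt t},\frac1{24}\Big\},\qquad \lambda_t=\gamma_te^{\gamma_tQ_t},\qquad S_t=S_{t-1}+\lambda_t^2,\\ R_t=12\gamma_t+\frac{4(\sqrt{S_t}-\sqrt{S_{t-1}})}{\lambda_t},\qquad Q_{t+1}=Q_t+g_t(x_t)-R_t.\end{gathered}\tag{1}$$
Without functional constraints, set $\lambda_t=S_t=0$.

> **Algorithm 1: COCO with anchors**
>
> Choose $x_1\in\mathcal X$. For $t=1,2,\dots$:
>
> 1. If $t=4^k$ for some $k\ge1$, create level $k$ with $a_k=x_t$ and $m_k=m_k^0$.
> 2. Play $x_t$, observe $f_t,g_t$, perform the update (1), and set $v_t=\nabla f_t(x_t)+\lambda_t\nabla g_t(x_t)$.
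> 3. Set $M_t=A_t+\sum_km_k$ and $y_t=\mathrm{proj}_{\mathcal X}(x_t-v_t/M_t)$.
> 4. If $\|y_t-a_k\|\le2^{-k}$ for every level $k$, set $x_{t+1}=y_t$.
> 5. Otherwise, the smallest $k$ with $\|y_t-a_k\|>2^{-k}$ *fires*. Set
> $$x_{t+1}=\frac{M_ty_t+\sum_{j\ge k}m_ja_j}{M_t+\sum_{j\ge k}m_j}.$$
> Move all anchors $a_j$ with $j\ge k$ to $x_{t+1}$, and multiply $m_k$ by $1+4^{-k-1}$.

For convex losses, the parameters are
$$A_t=\Big(\sum_{s\le t}(1+\lambda_s)^2\Big)^{1/2},\qquad m_k^0=2^k.\tag{2}$$
For $\mu$-strongly convex losses, they are
$$A_t=\mu t+2\sqrt{S_t},\qquad m_k^0=2^{-k}.\tag{3}$$
No parameter depends on $T$. Round $t$ uses one projection and $O(d\log(t+1))$ further arithmetic operations.

## 4 The Role of the Anchors

### 4.1 Key Mechanism

Gradient descent is analyzed through the squared distance from the iterate to the comparator. Our potential also includes the squared distances from the anchors, weighted by their masses. Replacing several weighted points by their mean lowers this potential by an amount that does not depend on the comparator. When level $k$ fires, two of the merged points are more than $2^{-k}$ apart. The decrease is then at least $4^{-k-1}m_k$, and it enters the regret bound with a negative sign.

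Adding $\Delta$ to a mass raises the potential by at most $\Delta$. Each firing therefore pays for multiplying $m_k$ by $1+4^{-k-1}$, so the mass doubles after $O(4^k)$ firings. A large mass makes the steps too small for further firings. This leaves room for only $O(\log T)$ doublings.

### 4.2 Comparison with the Existing Primal Updates

Take $\mathcal X=[-\frac12,\frac12]$, $g_t=0$, and $f_t(x)=\pm x$. The algorithms of Sinha and Vaze and of Yu, Lee and Lee become gradient descent with steps of order $t^{-1/2}$. Reversing the sign every $C\sqrt T$ rounds, for a suitable constant $C$, sends the action from one endpoint to the other each time.

The same defect affects every rule whose action depends only on $t$ and the sum of past gradients. This includes follow-the-regularized-leader with any fixed schedule. Suppose such a rule guarantees regret at most an integer $B\ge1$. Whenever the gradient sum is zero, the rule behaves as if all earlier losses had been zero. If the next $5B$ losses are $+x$, it must therefore play a point at most $-0.3$. Another $5B$ losses $-x$ restore the sum to zero, and the mirrored sequence forces a point at least $0.3$. Hence $\mathrm{Jumps}_{1/2}(T)\ge\lfloor T/(20B)\rfloor$.

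Algorithm 1 avoids this argument because its masses record how much it has gained from past oscillation.

## 5 Main Results

### 5.1 The Optimal Number of Jumps

We begin without functional constraints.

**Theorem 1.** *Run Algorithm 1 with $\lambda_t=0$ and parameters (2). For every loss sequence, every $T$, and every $\varepsilon$,*
$$\mathrm{Regret}(T)\le\tfrac72\sqrt T,\qquad \mathrm{Jumps}_\varepsilon(T)\le\frac{192}{\varepsilon^2}\log(1+\varepsilon^2T).$$

**Theorem 2.** *Let $\mathcal X$ be a Euclidean ball of diameter $1$ in dimension $d\ge2$, and let $\varepsilon\le1/9$. Suppose a deterministic algorithm has regret at most $B\ge1$ on every sequence of $T$ linear losses. Then on some such sequence,*
$$\mathrm{Jumps}_\varepsilon(T)\ge\frac1{72\varepsilon^2}\Big\lfloor\log_2\frac{\varepsilon T}{2B}\Big\rfloor.$$

**Corollary 3.** *Fix $C\ge7/2$, and let $T$ be sufficiently large. Among deterministic algorithms with regret at most $C\sqrt T$ on this ball, the optimal worst-case number of jumps is*
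$$\Theta\big(\varepsilon^{-2}\log(1+\varepsilon^2T)\big),$$
*uniformly over $\varepsilon\le1/9$. The optimal worst-case $\mathrm{Var}_p(T)$ is $\Theta(T^{1-p/2})$ for fixed $1\le p<2$ and $\Theta(\log T)$ for fixed $p>2$. For $p=2$, it lies between $\Omega(\log T)$ and $O(\log^2T)$. Algorithm 1 attains all these upper bounds.*

The jump rate has the order of $\sum_{t\le T}\min\{1,1/(\varepsilon^2t)\}$. This is the bound that the martingale jump inequality gives for a random walk with steps $t^{-1/2}$. Algorithm 1 meets it on every input sequence.

### 5.2 Stochastic and Adversarial Constraints

**Theorem 4.** *Run Algorithm 1 with (1) and (2). Under stochastic constraints, for every $T\ge2$,*
$$\mathbb E[\mathrm{Regret}(T)]=O(\sqrt T),\qquad \mathbb E[\mathrm{Violation}(T)]=O(\sqrt T\log T),$$
$$\mathbb E\Big[\sup_\varepsilon\ \varepsilon^2\,\mathrm{Jumps}_\varepsilon(T)\Big]=O(\log T).$$
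*Under adversarial constraints, the same bounds hold without expectations and with $\mathrm{Violation}_+(T)$. The constants are absolute.*

*For $\mu$-strongly convex losses and parameters (3), the regret is $O(\log T)$ in both settings and the other bounds still hold, with constants depending on $\mu$.*

### 5.3 Extension to Arbitrary Norms

Fix any norm and any $\mathcal X$ satisfying Assumption 1. Let $\mathcal V(n)$ be the minimax regret over $n$ rounds of linear losses of dual norm at most $1$, without functional constraints. Define
$$N(\varepsilon)=\min\{n\ge1:\ \mathcal V(n)\le\varepsilon n\}.$$
For small $\varepsilon$, this has order $\varepsilon^{-2}$ on a Euclidean ball and order $\varepsilon^{-2}\log d$ for $d$ experts under total variation distance.

**Theorem 5.** *For every $T\ge2$, there is a deterministic algorithm (Algorithm 2) that satisfies, under stochastic constraints,*
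$$\mathbb E[\mathrm{Regret}(T)]\le10\,\mathcal V(T),\qquad \mathbb E[\mathrm{Violation}(T)]\le15\,\mathcal V(T)\log_2(48T),$$
$$\mathbb E[\mathrm{Jumps}_\varepsilon(T)]\le4N(\varepsilon/20)\log(72T^2)\quad\text{for every }\varepsilon.$$
*Under adversarial constraints, the same bounds hold without expectations and with $\mathrm{Violation}_+(T)$.*

**Theorem 6.** *Assume $N(8\varepsilon)>5$. Suppose a deterministic algorithm has regret at most a positive integer $B$ on every sequence of $T$ linear losses, without functional constraints. Then on some such sequence,*
$$\mathrm{Jumps}_\varepsilon(T)\ge\frac{N(8\varepsilon)-5}{4}\left\lfloor\frac{\log(T/(2B))}{\log\lceil8/\varepsilon\rceil}\right\rfloor.$$

For example, a learner with $d$ experts can have regret $O(\sqrt{T\log d})$ while its weights move by more than $\varepsilon$ only $O(\varepsilon^{-2}\log d\log T)$ times. Algorithm 2 needs to know $T$, and we do not claim that it is efficient for an arbitrary norm.

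### 5.4 Consequences

We return to Algorithm 1 with (1) and (2), under stochastic constraints.

First, suppose that actions have delayed effects. The true loss is $F_t(x_{t-H},\dots,x_t)$, where $x_s=x_1$ for $s\le0$ and $F_t(x,\dots,x)=f_t(x)$. Assume that $F_t$ is $1$-Lipschitz with respect to the largest distance between corresponding arguments. Let the true constraint be related to $g_t$ in the same way. The algorithm sees only $f_t,g_t$ and does not know $H$.

**Corollary 7.** *For every $H\ge1$, the expected regret in the true losses is $O(\sqrt{HT\log T})$. The expected violation of the true constraints is $O(\sqrt T\log T+\sqrt{HT\log T})$.*

Even for a known $H\le T$, regret $\Omega(\sqrt{HT})$ is unavoidable, because the model includes delayed feedback (Weinberger and Ordentlich, 2002). The usual step-size argument for gradient descent tuned without $H$ gives only $O(H\sqrt T)$.

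Second, the decision maker may want to know the expected constraint value $\bar g(x_t)$ of the current action. The empirical mean at $x_t$ can be biased, since $x_t$ depends on the samples.

**Corollary 8.** *Given $T\ge2$, one can compute estimates $\hat g_t$ at the end of each round, evaluating each $g_t$ at $O(\log T)$ points, such that*
$$\mathbb E\sum_{t=1}^T\big(\hat g_t-\bar g(x_t)\big)^2=O(\log^4T).$$
*The constant is independent of $d$, and the losses may depend on all past samples.*

### 5.5 Overview of Proofs

Both upper bounds show that each firing pays for a multiplicative increase of a mass, and then bound the final masses. The dual process enters only through the weights on the constraint gradients. Both lower bounds repeat a linear loss until the learner moves by more than $\varepsilon$, and then choose a new one.

## 6 Analysis in the Euclidean Setting

The first two lemmas hold for any nonnegative multipliers $\lambda_t$, with $S_T=\sum_{t\le T}\lambda_t^2$. Put $B_T=\frac72\sqrt T$ under (2), and $B_T=1+(1+\log T)/\mu$ under (3).

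**Lemma 9.** *For every $u\in\mathcal X$ and every $T$,*
$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)+\sum_{t=1}^T\lambda_t\big(g_t(x_t)-g_t(u)\big)\le B_T+2\sqrt{S_T}.$$

*Proof.* Let $x$ be the current point, and let $A$ be the current value of $A_t$, with $A_0=0$. Consider
$$P=\frac12\Big(A+\sum_km_k\Big)\|x-u\|^2+\frac12\sum_km_k\|a_k-u\|^2.$$
Initially $P=0$, and $P$ is always nonnegative. It changes in four ways.

(a) Creating level $k$ raises $P$ by at most $m_k^0$.

(b) Increasing $A$ raises $P$ by $\frac12(A_t-A_{t-1})\|x_t-u\|^2$.

(c) Since projection is nonexpansive, moving from $x_t$ to $y_t$ changes $P$ by at most $-\langle v_t,x_t-u\rangle+\|v_t\|^2/(2M_t)$.

(d) Suppose level $k$ fires. By the weighted variance identity, the averaging lowers $P$ by
$$\frac{M_t}2\|y_t-x_{t+1}\|^2+\frac12\sum_{j\ge k}m_j\|a_j-x_{t+1}\|^2\ \ge\ \frac{M_tm_k}{2(M_t+m_k)}\|y_t-a_k\|^2\ \ge\ 4^{-k-1}m_k.$$
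The first inequality keeps only the terms for $y_t$ and $a_k$ and minimizes over $x_{t+1}$. The second uses $M_t\ge m_k$. The subsequent increase of $m_k$ raises $P$ by at most $4^{-k-1}m_k$. Thus a firing does not raise $P$.

Summing these changes and using $M_t\ge A_t$ gives
$$\sum_{t=1}^T\langle v_t,x_t-u\rangle\le\sum_{k:\,4^k\le T}m_k^0+\frac12\sum_{t=1}^T(A_t-A_{t-1})\|x_t-u\|^2+\sum_{t=1}^T\frac{(1+\lambda_t)^2}{2A_t}.\tag{4}$$
We apply the standard inequality $\sum_tb_t/(\sum_{s\le t}b_s)^{1/2}\le2(\sum_tb_t)^{1/2}$ for nonnegative $b_t$.

Under (2), the three terms of (4) are at most $2\sqrt T$, $A_T/2$, and $A_T$. Since $A_T\le\sqrt T+\sqrt{S_T}$, the claim follows by convexity.

Under (3), the first term is at most $1$. The second is at most $\sqrt{S_T}+\frac\mu2\sum_t\|x_t-u\|^2$. The third is at most $\sum_t(1+\lambda_t^2)/A_t\le(1+\log T)/\mu+\sqrt{S_T}$. Strong convexity cancels the squared distances. ∎

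**Lemma 10.** *Let $\Gamma=\sum_{t\le T}(1+\lambda_t)$. Under (2),*
$$\mathrm{Jumps}_\varepsilon(T)\le192\,\varepsilon^{-2}\log(1+\varepsilon^2\Gamma).$$
*Under (3), the same holds with $\log(1+\Gamma)$ in place of $\log(1+\varepsilon^2\Gamma)$.*

*Proof.* Let $\nu_k$ be the number of firings of level $k$ in the first $T$ rounds.

*Step 1: jumps require firings.* At the start of each round, $x_t$ and all anchors $a_j$ with $j>k$ lie within $2^{-k}$ of $a_k$. Indeed, they all coincide with $a_k$ when it is created or moved. In a round where no level $j\le k$ fires, $y_t$ lies in the same ball, and any averaging takes a convex combination of points of that ball. New anchors are placed at the current action.

Choose $k\ge1$ with $2^{1-k}\le\varepsilon<2^{2-k}$. If $4^k\le s<t$ and $\|x_t-x_s\|>\varepsilon$, then some level $j\le k$ fires in one of the rounds $s,\dots,t-1$. Hence
$$\mathrm{Jumps}_\varepsilon(T)\le4^k+\sum_{j\le k}\nu_j.\tag{5}$$

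*Step 2: firings take time.* Suppose level $j$ fires in round $t$. Let $s$ be the first round whose action was played after $a_j$ was last set. The mass $m_j$ is constant from round $s$ until this firing.

At the start of round $s$, the action and all finer anchors equal $a_j$. The gradient step of round $i$ increases their largest distance from $a_j$ by at most $\|v_i\|/M_i\le(1+\lambda_i)/m_j$. Averaging at finer levels does not increase that distance. Therefore
$$2^{-j}m_j\le\sum_{i=s}^t(1+\lambda_i).$$
The mass added by this firing is thus at most $2^{-j-2}\sum_{i=s}^t(1+\lambda_i)$. Different firings of level $j$ use disjoint sets of rounds, so
$$m_j^0\,(1+4^{-j-1})^{\nu_j}\le m_j^0+2^{-j-2}\Gamma.\tag{6}$$

*Step 3: summation.* Put $z=4^{k+1}<64/\varepsilon^2$. Define $\varphi(y)=y\log(1+\Gamma/y)$, which is increasing. Under (2), inequality (6) and $\log(1+1/y)\ge1/(y+1)$ give $\nu_j\le\frac{17}{16}\varphi(4^{j+1})$.

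If $z\le\Gamma$, then $\log(1+\Gamma/z)\ge\log2$. It follows that $\varphi(4^{-i}z)\le4^{-i}(1+2i)\varphi(z)$ for $i\ge0$. These coefficients sum to $20/9$, so (5) yields
$$\mathrm{Jumps}_\varepsilon(T)\le\Big(\frac1{4\log2}+\frac{17}{16}\cdot\frac{20}9\Big)\varphi(z)\le3\varphi(z).$$
If $z>\Gamma$, then $\mathrm{Jumps}_\varepsilon(T)\le T\le\Gamma=\varphi(\Gamma)/\log2\le3\varphi(z)$. In both cases, the claim follows from $\varphi(z)\le\varphi(64/\varepsilon^2)$.

Under (3), inequality (6) gives $\nu_j\le\frac{17}{16}4^{j+1}\log(1+\Gamma)$. The right side of (5) is then at most $3z\log(1+\Gamma)$. ∎

We need two facts about (1) from Yu, Lee and Lee (2026, Section 6). They do not depend on how the actions are chosen. Appendix B recalls the argument.

**Lemma 11.** *For any values $g_t(x_t)\in[-1,1]$, the recursion (1) satisfies*
$$e^{\gamma_{T+1}Q_{T+1}}+2\sqrt{S_T}\le\sum_{t=1}^T\lambda_tg_t(x_t)+2+\log T,$$
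$$\sum_{t=1}^TR_t\le2\sqrt T+4\sqrt{T\Big(1+2\log\Big(24\sum_{t\le T}\lambda_t\Big)\Big)}.$$

### 6.1 Proofs of Theorems 1 and 4

Theorem 1 follows from Lemmas 9 and 10 with $\lambda_t=0$.

For Theorem 4, Lemmas 9 and 11 give, for every $t$,
$$\mathrm{Regret}(t)+e^{\gamma_{t+1}Q_{t+1}}\le B_t+2+\log t+\sum_{s\le t}\lambda_sg_s(x^\star).\tag{7}$$
Under stochastic constraints, $\lambda_s$ is bounded for each $s$ and is determined before round $s$. The last sum therefore has nonpositive expectation. This proves the regret bounds.

Since $\mathrm{Regret}(t)\ge-t$, inequality (7) also gives $\mathbb E[e^{\gamma_{t+1}Q_{t+1}}]=O(t)$. Hence $\mathbb E[\Gamma]=O(T^2)$. By Jensen's inequality and Lemma 11,
$$\mathbb E[Q_{T+1}]\le O(\sqrt T\log T),\qquad \mathbb E\sum_{t\le T}R_t=O(\sqrt{T\log T}),\qquad \mathbb E\log(1+\Gamma)=O(\log T).$$
The first two estimates bound $\mathrm{Violation}(T)=Q_{T+1}+\sum_tR_t$. The third, together with Lemma 10, bounds the jumps uniformly in $\varepsilon$.

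Under adversarial constraints, the algorithm runs on $[g_t]_+$. The last sum in (7) is then zero, and the same argument applies without expectations. ∎

## 7 Analysis under Arbitrary Norms

### 7.1 A Regularizer for Each Scale

Let $\sigma(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle$, and let $\xi_1,\xi_2,\dots$ be independent uniform signs. Define
$$\mathrm{Rad}(n)=\sup\ \mathbb E\,\sigma\Big(\sum_{j\le n}\xi_j\ell_j\Big).$$
The supremum is over predictable vectors $\ell_j=\ell_j(\xi_1,\dots,\xi_{j-1})$ with $\|\ell_j\|_*\le1$. We have
$$\mathrm{Rad}(n)\le\mathcal V(n)\le2\,\mathrm{Rad}(n).\tag{8}$$
The first inequality holds because every learner has expected loss zero against the losses $-\xi_j\ell_j$. The second is the sequential symmetrization bound of Rakhlin et al. (2015). For linear losses, that bound also applies to deterministic learners, since a random action can be replaced by its mean.

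Taking every $\ell_j$ to be a norming functional of a diameter of $\mathcal X$ gives $\mathcal V(n)\ge\frac12\mathbb E|\sum_{j\le n}\xi_j|$. By Khintchine's inequality,
$$\max\{1/2,\sqrt n/3\}\le\mathcal V(n)\le n.\tag{9}$$

For $\alpha>0$, define
$$U_\alpha(\theta)=\sup\ \mathbb E\Big[\sigma\Big(\theta+\sum_{j\le\tau}\xi_j\ell_j\Big)-\alpha\tau\Big],$$
where the supremum also ranges over bounded stopping times $\tau\ge0$.

**Lemma 12.** *The function $U=U_\alpha$ is finite and convex. It satisfies $\sigma\le U\le\sigma+U(0)$,*
$$\alpha\big(N(4\alpha)-1\big)\le U(0)\le\alpha N(\alpha),$$
*and*
$$U(\theta)=\max\Big\{\sigma(\theta),\ \max_{\|\ell\|_*\le1}\tfrac12\big(U(\theta+\ell)+U(\theta-\ell)\big)-\alpha\Big\}.\tag{10}$$

*Proof.* A supremum of convex functions is convex. Taking $\tau=0$ gives $U\ge\sigma$, and subadditivity of $\sigma$ gives $U\le\sigma+U(0)$.

Let $n=N(\alpha)$, and split a stopped sum into consecutive groups of $n$ terms. The vectors $\ell_j\mathbf 1\{j\le\tau\}$ are predictable. So, conditionally on the past, each group that is started has expected $\sigma$-value at most $\mathrm{Rad}(n)\le\alpha n$. Thus
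$$\mathbb E\,\sigma\Big(\sum_{j\le\tau}\xi_j\ell_j\Big)\le\alpha n\,\mathbb E\lceil\tau/n\rceil\le\alpha\,\mathbb E\tau+\alpha n,$$
which proves the upper bound on $U(0)$.

For the lower bound, take the constant stopping time $n=N(4\alpha)-1$. If $n\ge1$, then (8) gives $U(0)\ge\mathcal V(n)/2-\alpha n\ge\alpha n$. The case $n=0$ is trivial.

Finally, (10) follows by conditioning on the first step. Its inner maximum is attained because a finite convex function is continuous. ∎

**Lemma 13.** *For every $\alpha>0$, there is a closed convex function $\psi$ with domain $\mathcal X$ and values in $[0,\alpha N(\alpha)]$ such that*
$$\psi(u)-\psi(x)-\langle\theta,u-x\rangle\ge\|u-x\|-2\alpha\qquad\text{for all }u,x\in\mathcal X,\ \theta\in\partial\psi(x).\tag{11}$$

*Proof.* Take $\psi=U^*+U(0)$, where $U^*$ is the convex conjugate of $U=U_\alpha$. The domain and range follow from $\sigma\le U\le\sigma+U(0)$ and Lemma 12.

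Let $\theta\in\partial\psi(x)$. Then $U^*(x)=\langle\theta,x\rangle-U(\theta)$ and $x\in\partial U(\theta)$. For $\|\ell\|_*\le1$, equation (10) gives
$$U(\theta+\ell)\le2U(\theta)-U(\theta-\ell)+2\alpha\le U(\theta)+\langle\ell,x\rangle+2\alpha.$$
Therefore
$$U^*(u)\ge\langle\theta+\ell,u\rangle-U(\theta+\ell)\ge U^*(x)+\langle\theta+\ell,u-x\rangle-2\alpha.$$
Maximizing over $\ell$ proves (11). ∎

We use Lemma 13 as follows. Let $F$ be an affine function plus $\sum_kc_k\psi_k$, where $c_k>0$ and $\psi_k$ is the regularizer for scale $\alpha_k$. Let $x$ minimize $F$. The $\psi_k$ have a common domain, so the subdifferential sum rule applies (Rockafellar, 1970, Theorem 23.8). It gives vectors $\theta_k\in\partial\psi_k(x)$ such that $\sum_kc_k\theta_k$ cancels the gradient of the affine part. We call these vectors a *certificate* for $x$.

The difference $F(u)-F(x)$ is then the $c_k$-weighted sum of the nonnegative left sides of (11). Hence, for each $k$,
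$$F(u)\ge\min F+c_k\big(\|u-x\|-2\alpha_k\big).\tag{12}$$

### 7.2 The Algorithm

Put $V=\mathcal V(T)$ and $K=\lceil\log_2T\rceil$. Let $\alpha_0=V/T$, and let $\alpha_k=2^{-k}$ for $1\le k\le K$. Write $N_k=N(\alpha_k)$, and let $\psi_k$ be the regularizer for $\alpha_k$. Since $N_0\le T$, we have $\psi_0\le V$.

Each level $k\ge1$ has a mass $m_k$, an anchor $a_k$, and an affine tangent $h_k$ to $\psi_k$ at $a_k$. In round $t$, the algorithm minimizes
$$F=\sum_{s<t}\langle v_s,\cdot\rangle+2\Lambda\psi_0+\sum_{k=1}^Km_k(\psi_k+h_k),$$
where $\Lambda$ is the current bound on the multiplier.

To *re-anchor* level $k$, replace $h_k$ by $\psi_k$ in $F$, and compute a minimizer $x$ with a certificate $(\theta_j)$. Then set $a_k=x$ and $h_k=\psi_k(x)+\langle\theta_k,\cdot-x\rangle$. The same certificate shows that $x$ minimizes the new $F$, with the same minimum value. Ties are broken by a fixed measurable rule.

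> **Algorithm 2: COCO with anchors in an arbitrary norm**
>
> Set $\Lambda=1$, $z_1=0$, and $m_k=V/(3K\alpha_kN_k)$. Re-anchor all levels at once, and start a phase. For $t=1,\dots,T$:
>
> 1. Let $x$ minimize $F$.
> 2. While some level has $\|x-a_k\|>5\alpha_k$, fire it: multiply $m_k$ by $1+1/(3N_k)$ and re-anchor level $k$, which updates $x$.
> 3. Play $x_t=x$. Set $\lambda_t=\Lambda z_t$ and $v_t=\nabla f_t(x_t)+\lambda_t\nabla g_t(x_t)$.
> 4. Set $z_{t+1}=\mathrm{proj}_{[0,1]}\big(z_t+g_t(x_t)/\sqrt T\big)$.
> 5. If the sum of $z_sg_s(x_s)$ over the current phase is at least $10V$, double $\Lambda$ and start a new phase.

Define the weighted total mass $W=\sum_{k=1}^Km_k\alpha_kN_k$. Its initial value is $V/3$.

**Lemma 14.** *The loop in step 2 terminates. After $t$ rounds, the current values of $W$ and $\Lambda$ satisfy*
$$\sum_{s\le t}\langle v_s,x_s-u\rangle+W\le(6\Lambda+1)V\qquad\text{for every }u\in\mathcal X.\tag{13}$$

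*Proof.* We track $\min F$. It is initially nonnegative, and doubling $\Lambda$ does not lower it.

In round $s$, we have $\|v_s\|_*\le1+\Lambda\le2\Lambda$. By (12) for $\psi_0$, adding $\langle v_s,\cdot\rangle$ changes $\min F$ by at least $\langle v_s,x_s\rangle-4\Lambda\alpha_0$.

Suppose level $k$ fires, and let $F,x,a_k,h_k,m_k$ denote the values just before the firing. The function minimized during re-anchoring is at least $F+m_k(\psi_k-h_k)$. By (11) and (12), its value at any $u$ is at least
$$\min F+m_k\big(\|u-x\|-2\alpha_k\big)+m_k\big(\|u-a_k\|-2\alpha_k\big)\ge\min F+m_k\alpha_k.$$
The firing raises $W$ by $m_k\alpha_k/3$. So it raises $\min F$ by at least three times the increase of $W$.

Since $h_k\le\psi_k\le\alpha_kN_k$ and $\alpha_0T=V$, we obtain
$$\sum_{s\le t}\langle v_s,x_s\rangle-4\Lambda V+3W-V\ \le\ \min F\ \le\ \sum_{s\le t}\langle v_s,u\rangle+2\Lambda V+2W.$$
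This is (13), and it holds after every individual firing. The sum in (13) is at least $-2\Lambda T$, so $W$ stays bounded during the loop. Each firing multiplies one of finitely many masses by a fixed factor greater than $1$. The loop therefore terminates. ∎

### 7.3 Proof of Theorem 5

The sequence $z_t$ is projected gradient ascent on $[0,1]$ with step $1/\sqrt T$. On every interval $I$ of rounds, it satisfies
$$\sum_{t\in I}(z-z_t)g_t(x_t)\le\sqrt T\le3V\qquad\text{for }z\in\{0,1\}.\tag{14}$$
Let $\Lambda$ and $W$ denote their final values. The completed phases have weights $1,2,\dots,\Lambda/2$. Applying (14) with $z=0$ to the unfinished phase gives
$$\sum_t\lambda_tg_t(x_t)\ge10V(\Lambda-1)-3V\Lambda.$$
Combining this with (13) and convexity, we get
$$\mathrm{Regret}(T)+W+V\Lambda\le11V+\sum_t\lambda_tg_t(x^\star).\tag{15}$$
The last sum has nonpositive expectation. Since $\Lambda\ge1$, the expected regret is at most $10V$. Since $\mathrm{Regret}(T)\ge-T$, inequalities (9) and (15) also give $\mathbb EW\le12T$ and $\mathbb E\Lambda\le24T$.

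By (14) with $z=1$, each phase contributes at most $10V+1+3V\le15V$ to the violation. There are $1+\log_2\Lambda$ phases, so Jensen's inequality gives the violation bound.

For the jumps, choose $k$ with $\varepsilon/20<2^{-k}\le\varepsilon/10$. If $k>K$, then $\varepsilon/20<1/(2T)$. By (9), $N(\varepsilon/20)>T$, and the claim is trivial.

If $k\le K$, every action lies within $\varepsilon/2$ of the current anchor $a_k$. Thus $\mathrm{Jumps}_\varepsilon(T)$ is at most the number $\nu_k$ of firings of level $k$. Moreover,
$$\frac V{3K}\Big(1+\frac1{3N_k}\Big)^{\nu_k}\le W,$$
so $\nu_k\le4N_k\log(6KW)$. Jensen's inequality, $K\le T$, and $N_k\le N(\varepsilon/20)$ give the claim.

Under adversarial constraints, the last sum in (15) vanishes, and no expectations are needed. ∎

## 8 Analysis of the Lower Bounds

A regret guarantee at horizon $T$ also holds at every earlier round, because the adversary could continue with zero losses. Since the learner is deterministic, the adversary can compute $x_t$ before choosing $f_t$.

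### 8.1 Proof of Theorem 2

Center the ball at the origin, and let $L_t$ be the sum of the first $t$ loss vectors. The adversary plays in blocks. At the first round $s$ of a block, it chooses a unit vector $\ell$ orthogonal to $L_{s-1}$ with $\langle\ell,x_s\rangle\ge0$. It uses the loss $\langle\ell,\cdot\rangle$ until the first round $t$ with $\|x_t-x_s\|>\varepsilon$. That round starts the next block, so consecutive block starts form a jump.

The learner's loss is at least $-\varepsilon$ in each round. The best fixed point has total loss $-\|L_t\|/2$. Hence
$$\|L_t\|\le2(B+\varepsilon t)\qquad\text{for all }t\le T.$$
By orthogonality, $\|L_t\|^2$ is the sum of the squared block lengths, with the last block truncated at $t$.

Take an integer $t$ with $B/\varepsilon\le t\le T/2$, and suppose $n$ blocks meet $(t,2t]$. By Cauchy–Schwarz,
$$t/\sqrt n\le\|L_{2t}\|\le6\varepsilon t.$$
Thus $n\ge1/(36\varepsilon^2)$. Since $\varepsilon\le1/9$, at least $n-1\ge1/(72\varepsilon^2)$ blocks start in $(t,2t]$.

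Start from $t=\lceil B/\varepsilon\rceil\le2B/\varepsilon$ and double $t$ repeatedly. This gives at least $\lfloor\log_2(\varepsilon T/(2B))\rfloor$ disjoint intervals of this form. ∎

### 8.2 Proof of Theorem 6

Let $\alpha=2\varepsilon$ and $U=U_\alpha$. By Lemma 12, $U(0)\ge\alpha(N(8\varepsilon)-1)>0$.

*Step 1: choosing a direction.* Suppose $U(\theta)>\sigma(\theta)$, and let $x\in\mathcal X$. We claim that some $r$ with $\|r\|_*\le1$ satisfies
$$\chi(y):=U(\theta+yr)-U(\theta)-y\langle r,x\rangle\ge\alpha(y-2)\qquad\text{for all }y\ge0.\tag{16}$$
Take $u\in\partial U(\theta)$, so that $\chi(y)\ge y\langle r,u-x\rangle$. If $\|u-x\|\ge\alpha$, a norming functional of $u-x$ satisfies (16).

Otherwise, let $\ell$ attain the inner maximum in (10). One of the choices $r=\pm\ell$ has $\chi(1)\ge\alpha$. For $y\ge1$, convexity and $\chi(0)=0$ give $\chi(y)\ge\alpha y$. For $y\le1$, we have $\chi(y)\ge-\alpha y\ge\alpha(y-2)$. This proves the claim.

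*Step 2: the adversary.* Let $q=\lceil8/\varepsilon\rceil$. Divide time into epochs of lengths $qB,q^2B,\dots$, and use zero losses after the last complete epoch. The first $i$ epochs take at most $2q^iB$ rounds. Hence at least $\lfloor\log(T/(2B))/\log q\rfloor$ epochs fit.

Write $f_t=-\langle r_t,\cdot\rangle$, $\Theta_t=\sum_{s\le t}r_s$, and $Y_t=\sum_{s\le t}\langle r_s,x_s\rangle$. The regret at time $t$ is $\sigma(\Theta_t)-Y_t$. In an epoch of length $n=q^iB$, set
$$b=\frac{\alpha n}{2U(0)},\qquad \Psi_t=b\,U(\Theta_t/b)-Y_t.$$

The adversary again plays in blocks. When a block is due to start in round $s$, let $\theta=\Theta_{s-1}/b$. If $U(\theta)=\sigma(\theta)$, the adversary stops and uses zero losses for the rest of the epoch. Otherwise, it chooses $r$ from (16) with $x=x_s$. It plays $r_t=r$ until the epoch ends or until a round with $\|x_t-x_s\|>\varepsilon$, in which the next block is due.

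*Step 3: counting blocks.* At most $2q^{i-1}B\le\alpha n/8$ rounds precede the epoch. Take $u_0\in\partial U(0)\subseteq\mathcal X$. At the start of the epoch,
$$\Psi\ge bU(0)+\langle\Theta,u_0\rangle-Y\ge\frac{\alpha n}2-\frac{\alpha n}8.$$
By (16), a block of length $\tau$ changes $\Psi$ by at least
$$b\,\chi(\tau/b)-\varepsilon\tau\ge\frac{\alpha\tau}2-2\alpha b.$$

Suppose the epoch has at most $U(0)/(4\alpha)$ blocks. Then the terms $2\alpha b$ total at most $\alpha n/4$. If the adversary stops early, the regret at that time equals $\Psi$, which is at least $\alpha n/8$. If it does not, the blocks cover the epoch. Since $U\le\sigma+U(0)$, the regret at the end of the epoch is then at least
$$\Psi-bU(0)\ge\frac{\alpha n}2-\frac{\alpha n}8-\frac{\alpha n}4=\frac{\alpha n}8.$$
Both cases contradict the regret guarantee, because $\alpha n/8\ge2B$.

Every epoch therefore has more than $(N(8\varepsilon)-1)/4$ blocks, and hence at least $(N(8\varepsilon)-5)/4$ jumps. Summing over the epochs completes the proof. ∎

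## 9 Conclusion

Optimal regret requires only logarithmically many large changes of action. This remains true under stochastic and adversarial constraints without Slater's condition. In Euclidean space, one efficient algorithm attains the optimal number of jumps at all scales. In general, the number is governed by the learning time $N(\varepsilon)$.

Three questions remain open. The optimal $2$-variation lies between $\log T$ and $\log^2T$. For general norms, our bounds differ by a factor $\log(1/\varepsilon)$ and a constant rescaling of $\varepsilon$. Finally, our lower bounds concern deterministic learners, and randomization against an oblivious adversary may improve the dependence on $\varepsilon$.

## Appendix A Deferred Proofs of Section 5

**Proof of Corollary 3.** Apply Theorem 2 with $B=C\sqrt T$. For $4C/\sqrt T\le\varepsilon\le1/9$, it matches Theorem 1 up to a factor depending on $C$. For smaller $\varepsilon$, monotonicity in $\varepsilon$ gives $\Omega(T)$ jumps, while $\varepsilon^{-2}\log(1+\varepsilon^2T)\le T$.

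For the variation, Theorem 1 gives
$$\mathrm{Var}_p(T)\le\int_0^1p\,\varepsilon^{p-1}\mathrm{Jumps}_\varepsilon(T)\,d\varepsilon\le192\,p\,T^{1-p/2}\int_0^{\sqrt T}y^{p-3}\log(1+y^2)\,dy.$$
This yields the three upper bounds. The lower bounds follow from $\mathrm{Var}_p(T)\ge\varepsilon^p\,\mathrm{Jumps}_\varepsilon(T)$, with $\varepsilon=4C/\sqrt T$ for $p<2$ and $\varepsilon=1/9$ for $p\ge2$. ∎

**Proof of Corollary 7.** Let $\omega_t=\max_{t-H\le s\le t}\|x_t-x_s\|$ and $Z=\sup_\varepsilon\varepsilon^2\mathrm{Jumps}_\varepsilon(T)$. Within one residue class modulo $H$, the rounds with $\omega_t>\varepsilon$ give non-overlapping jumps. Therefore
$$\sum_{t\le T}\omega_t\le\int_0^\infty\min\{T,HZ/\varepsilon^2\}\,d\varepsilon=2\sqrt{HTZ}.$$
The true loss and constraint differ from $f_t(x_t)$ and $g_t(x_t)$ by at most $\omega_t$. Theorem 4 and Jensen's inequality finish the proof. ∎

**Proof of Corollary 8.** We use a multilevel estimator in the sense of Giles (2008). Let $K=\lceil\log_4T\rceil$, and define reference points $y_t^0,\dots,y_t^K$. Level $0$ starts in round $1$ and keeps $y_t^0=x_1$.

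Level $k\ge1$ restarts in round $t$ if $t=1$, if level $k-1$ restarts, or if $\|x_t-y_{t-1}^k\|>2^{-k}$. At a restart, set $y_t^k=x_t$. Otherwise, keep the previous point. Level $k$ restarts at most $1+\sum_{j=1}^k\mathrm{Jumps}_{2^{-j}}(T)$ times. By Theorem 4, this has expectation $O(4^k\log T)$.

Between restarts of level $k$, the pair $(y^k,y^{k-1})$ is fixed, and its two points are at most $2^{1-k}$ apart. Estimate $\bar g(y^k)-\bar g(y^{k-1})$ by averaging $g_s(y^k)-g_s(y^{k-1})$ over the rounds from the latest restart through $t$. Estimate $\bar g(x_1)$ by its running mean. Let $\hat g_t$ be the sum of these $K+1$ estimates.

A restart in round $s$, and the resulting pair of points, are determined before $g_s$ is drawn. Conditionally on that history, the mean of the next $j$ sample differences has variance at most $4^{1-k}/j$. Summing over all $j\le T$ bounds the expected squared error until the next restart by $4^{1-k}(1+\log T)$. Each level thus has expected total squared error $O(\log^2T)$.

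Finally, $|\bar g(x_t)-\bar g(y_t^K)|\le T^{-1/2}$. Applying Cauchy–Schwarz to the $K+2$ error terms gives $O(\log^4T)$. ∎

## Appendix B Auxiliary Lemma

**Proof of Lemma 11** (following Yu, Lee and Lee, 2026). Put $c_t=g_t(x_t)$ and $\rho_t=R_t-12\gamma_t$. Then $0\le\rho_t\le4\lambda_t/\sqrt{S_t}\le4$. Since $\gamma_t\le1/24$,
$$\gamma_t(c_t-R_t)^2\le3\gamma_t\big(1+144\gamma_t^2+\rho_t^2\big)\le6\gamma_t+\rho_t/2=R_t/2.$$
Using $e^y\le1+y+y^2$ for $y\le1$, we obtain
$$e^{\gamma_tQ_{t+1}}-e^{\gamma_tQ_t}\le\lambda_t(c_t-R_t/2).$$
For every real $Q$,
$$e^{\gamma_{t+1}Q}-e^{\gamma_tQ}\le-(\gamma_t-\gamma_{t+1})Q\,e^{\gamma_{t+1}Q}\le\frac{\gamma_t-\gamma_{t+1}}{e\gamma_{t+1}}\le\frac1{2et}.$$
Sum these two bounds over $t$, and use $\frac12\sum_t\lambda_tR_t\ge2\sqrt{S_T}$. This proves the first claim.

For the second, $\sum_t12\gamma_t\le2\sqrt T$, and Cauchy–Schwarz gives
$$\sum_t\rho_t\le4\sqrt{T\sum_t\lambda_t^2/S_t}\le4\sqrt{T\big(1+\log(S_T/S_1)\big)}.$$
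Since $\lambda_1=1/24$, we have $S_T/S_1\le(24\sum_t\lambda_t)^2$. ∎
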